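\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\yr}{y_{\mathrm{ref}}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Event-Triggered Funnel Control with Sharp Inter-Event Time Guarantees for a Class of Unknown Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schaa and Berger showed that funnel control of unknown first order systems can be implemented by a zero-order hold with a positive minimal inter-event time. We determine how large this time can be made. We treat systems of any known relative degree $r$ with measured output derivatives, an unknown positive definite input gain, and nonlinear terms that are bounded whenever the output is. Let $D$ bound the drift and reference terms in the funnel, and let $\tau$ be a positive continuous function such that $g(D)=D\tau(D)^r<1$ is nonincreasing. A causal deterministic controller that does not know $D$ can keep the tracking error in the funnel and guarantee the inter-event time $\tau(D)$ for all large $D$ if, and only if, $\int^\infty \tau(D)^r/\ln(1/g(D))\,dD<\infty$. For $r=1$ this improves the order from $D^{-3}$ to $D^{-1}$, up to an unavoidable logarithmic factor. For $r=1$, identity input gain and a constant funnel, all but $O(\ln D)$ sampling intervals reach any prescribed fraction less than one of the best length that can be guaranteed with knowledge of $D$.
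\end{abstract}

\section{Introduction}

A controller that confines a tracking error to prescribed bounds has to react before the bounds are reached, whereas a digital actuator needs time between two commands. Funnel control~\cite{IRS02,Survey} and prescribed performance control~\cite{BR14} meet the first demand without a model of the plant, but their classical forms vary the input continuously. This raises the question of how much time a model-free controller can leave between its updates.

Piecewise constant inputs are used by the bang-bang funnel controller~\cite{LT13} and by sampled-data funnel control~\cite{Lanza24}. Both depend on bounds on the dynamics, through feasibility conditions or through the choice of gain and sampling period. The recent work~\cite{BGM26} concerns the numerical integration of the closed loop, with guarantees at the grid points. Event-triggered prescribed performance controllers are given, for example, in~\cite{CS18,ZY21}. For several common trigger rules, arbitrarily small disturbances can destroy a positive minimal inter-event time~\cite{BH14}.

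The closest work is that of Schaa and Berger~\cite{SB26}. For $\dot y=f(y)+u$ with unknown continuous $f$, their main result~\cite[Thm.~2]{SB26} gives a global solution with bounded input, a funnel bound for the tracking error shifted by a bounded auxiliary state, and a minimal inter-event time $t_{\min}>0$. If $D$ measures the size of $f(y)-\dot y_{\mathrm{ref}}$ in the funnel, their bound has order $D^{-3}$, and their controller can indeed produce such short intervals (Remark~\ref{rem:SB}). They leave higher relative degree open. We know of no earlier result that identifies the best possible guarantee.

In this paper, we characterize the attainable guarantees, under a monotonicity assumption, for systems of any relative degree $r$ with stable internal dynamics and unknown positive definite input gain. The error and its first $r-1$ derivatives are monitored continuously. Theorem~\ref{thm:main} provides an event-triggered controller that keeps the unshifted error in the funnel. Theorem~\ref{thm:test} shows by an integral test that, for large $D$, this design attains every such guarantee that any causal deterministic controller attains. In particular, the inter-event time
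\begin{equation}\label{eq:scale}
 \big(D\,\ln D\,(\ln\ln D)^{\eta}\big)^{-1/r}
\end{equation}
is attainable for every $\eta>0$, but not for $\eta=0$. Theorem~\ref{thm:first} shows that, for the systems of~\cite{SB26}, the logarithmic loss affects only $O(\ln D)$ intervals on the whole time axis.

The controller takes its gain from the length of the preceding sampling interval, and its trigger threshold depends on the time since the last update. An error near the funnel boundary can then move outwards only if the interval length drops sharply, and the integral test makes these movements summable. Some ingredients are known. Gain and sampling period are adapted jointly in~\cite{IT99}, triggers that compare a Lyapunov function with a prescribed curve appear in~\cite{WL11,OC24}, and linear auxiliary errors are used for funnel control in~\cite{CK19,Den25}.

Throughout, $\R_{\ge0}=[0,\infty)$ and $\partial=d/dt$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the essential supremum norm. The spaces $C$, $L^\infty$, $L^\infty_{\rm loc}$ and $W^{k,\infty}$ have their usual meaning.

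\section{Problem Formulation}

Let $r,n\ge1$ and $\mathbf y=(y,\dot y,\dots,y^{(r-1)})$. We study systems
\begin{equation}\label{eq:sys}
 y^{(r)}=\sum_{i=1}^{r-1}R_iy^{(i)}+f(\T\mathbf y)+\Gamma(\T\mathbf y)u,\quad \mathbf y(0)=\mathbf y^0,
\end{equation}
with $y(t),u(t)\in\R^n$. The matrices $R_i\in\R^{n\times n}$ and the functions $f\in C(\R^N,\R^n)$, $\Gamma\in C(\R^N,\R^{n\times n})$ are unknown, and $\Gamma+\Gamma^\top$ is pointwise positive definite. The unknown operator $\T:C(\R_{\ge0},\R^{rn})\to L^\infty_{\rm loc}(\R_{\ge0},\R^N)$ has two properties.
\begin{itemize}
\item For every $t>0$, $(\T x)|_{[0,t]}$ depends only on $x|_{[0,t]}$, and does so continuously with respect to $\|\cdot\|_\infty$.
\item For every $c_0$ there is $c_1$ such that $\|\T x\|_\infty\le c_1$ for all $x=(x_0,\dots,x_{r-1})$ with $\|x_0\|_\infty\le c_0$.
\end{itemize}
This is a variant of the class in~\cite{SBfilter}. The operator can model bounded disturbances, output delays and stable internal dynamics. The systems of~\cite{SB26} are the case $r=1$, $\T y=y$, $\Gamma\equiv I_n$.

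Fix $\varphi\in W^{1,\infty}(\R_{\ge0},\R)$ with $\inf\varphi>0$ and put $\mu=\|\dot\varphi/\varphi\|_\infty$. For $\yr\in W^{r,\infty}(\R_{\ge0},\R^n)$, the error $e=y-\yr$ is required to satisfy $\varphi(t)\|e(t)\|<1$ for all $t\ge0$. It obeys
\begin{equation}\label{eq:err}
 e^{(r)}=\sum_{i=1}^{r-1}R_ie^{(i)}+Gu+w,
\end{equation}
where $G=\Gamma(\T\mathbf y)$ and $w=f(\T\mathbf y)+\sum_iR_i\yr^{(i)}-\yr^{(r)}$. By compactness there are $D\ge0$ and $b\ge a>0$ with
\begin{equation}\label{eq:load}
 \varphi\|w\|\le D,\quad \|G\|\le b,\quad \langle v,Gv\rangle\ge a\|v\|^2
\end{equation}
almost everywhere and for all $v\in\R^n$, whenever the argument of $\T$ is a continuous function $x$ with $\varphi\|x_0-\yr\|\le1$. We then say that the \emph{load} is at most $D$. None of $D,a,b$ is available to the controller.

\begin{definition}
A \emph{hold controller} is a deterministic rule that generates finitely or infinitely many update times $0=t_0<t_1<\cdots$ and an input that is constant from each update until the next. The updates in $[0,t]$, and the values chosen at them, may depend only on $y^{(i)}|_{[0,t]}$ and $\yr^{(i)}|_{[0,t]}$ for $0\le i<r$.
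\end{definition}

The intervals $[t_k,t_{k+1})$ are called sampling intervals. Our aim is to make the shortest of them as long as possible.

\section{Controller Design}

For $\lambda\ge0$ and a function $x$ of class $C^{r-1}$, let
\[
 |x|_\lambda(t)=\max_{0\le i<r}\|(1+\lambda\partial)^ix(t)\|.
\]
For $\theta\in[0,1]$ we have $1+\theta\lambda\partial=(1-\theta)+\theta(1+\lambda\partial)$. Hence $(1+\theta\lambda\partial)^ix$ is a convex combination of the $(1+\lambda\partial)^jx$ with $j\le i$, and
\begin{equation}\label{eq:mono}
 \|x(t)\|\le|x|_{\lambda'}(t)\le|x|_\lambda(t)\quad\text{for }0\le\lambda'\le\lambda.
\end{equation}

Put $c=2/(r+1)!$. The design parameters are numbers $\rho,\delta,q\in(0,1)$ and $H>0$, and continuous functions $\gamma:(0,H]\to(0,1)$ and $K:(0,H]\to[1,\infty)$. With
\[
 \ell(s)=sK(s)^2,\qquad V(t,s)=\varphi(t)\,|e|_{\ell(s)}(t),
\]
we require the following.
\begin{itemize}
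\item[(D1)] $\gamma$ and $\ell$ are nondecreasing, $K$ is nonincreasing, and $\gamma(s)/s\to\infty$ as $s\to0$.
\item[(D2)] $K(s)^{2r}\sqrt{\gamma(s)}\le c\delta$ on $(0,H]$, and
\[
 \varepsilon:=\rho+\delta+\gamma(H)+2r\int_0^H\!\frac{\gamma(s)\,ds}{s\ln(1/\gamma(s))}<1.
\]
\item[(D3)] $V(0,H)\le\rho$.
\end{itemize}
No plant data enter these conditions, apart from the measured initial values. If $\varphi(0)\|e(0)\|<\rho<\rho+\delta<1$, they hold, for instance, for $\gamma(s)=\ln^{-2}(1/s)$, $K(s)=\ln\ln(1/s)$ and all sufficiently small $H$.

The controller stores a planned holding time $h_k$ and a cap $H_k$, starting from $h_0=H_0=H$. Abbreviate $K_k=K(h_k)$, $\ell_k=\ell(h_k)$, $V_k=V(t_k,h_k)$ and $\beta_k(s)=c(s/\ell_k)^r$, so that $0<\beta_k\le1$ on $(0,h_k]$. Let $s_k$ be the smallest $s\in(0,h_k)$ with
\begin{equation}\label{eq:trig}
 V(t_k+s,s)\ge V_k-\beta_k(s)(V_k-\rho)+\gamma(s).
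\end{equation}
If there is such an $s$, we call the $k$th interval \emph{interrupted}. Otherwise we set $s_k=h_k$ and call it \emph{complete}. The control law is
\begin{equation}\label{eq:ctrl}
\boxed{
\begin{aligned}
 u(t)&=-K_k\ell_k^{-r}(1+\ell_k\partial)^{r-1}e(t_k)\ \text{ on }[t_k,t_{k+1}),\\
 t_{k+1}&=t_k+s_k,\\
 H_{k+1}&=\begin{cases}H_k,& s_k=h_k,\\ \max\{qH_k,s_k\},& s_k<h_k,\end{cases}\\
 h_{k+1}&=\max\big(\{s_k\}\cup\mathcal H_k\big),
\end{aligned}}
\end{equation}
where $\mathcal H_k=\{h\in[s_k,H_{k+1}]\mid V(t_{k+1},h)\le\rho+\delta\}$. By induction, $s_k\le h_{k+1}\le H_{k+1}\le H_k$.

By a solution on $[0,\omega)$ we mean a function $y$ with locally absolutely continuous $\mathbf y$ that satisfies~\eqref{eq:sys},~\eqref{eq:ctrl} almost everywhere and has finitely many updates in each compact subinterval. It is maximal if it cannot be continued to the right, and global if $\omega=\infty$.

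\begin{thm}\label{thm:main}
Assume (D1)--(D3) and $K(s)\to\infty$ as $s\to0$, and let $D,a,b$ be as in~\eqref{eq:load}. Then the closed loop~\eqref{eq:sys},~\eqref{eq:ctrl} has a solution, and every maximal solution is global and satisfies
\begin{enumerate}
\item $\varphi(t)\|e(t)\|\le\varepsilon$ for all $t\ge0$, with $\varepsilon$ from (D2);
\item $t_{k+1}-t_k\ge t_{\min}>0$ for all $k$, where $t_{\min}$ is the infimum of $H$ and of all $s\in(0,H]$ with
\begin{equation}\label{eq:tmin}
 \gamma(s)\le C\big(s+DK(s)^{2r-2}s^r\big),
\end{equation}
and $C$ depends only on $r,R_i,a,b,\mu,H$ and $K$;
\item $\|u\|_\infty\le\|1/\varphi\|_\infty\,t_{\min}^{-r}$, and $\mathbf y$ is bounded.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1:} We truncate the system and solve it for a constant input.

In the argument of $\T$, replace $y(t)$ by its projection onto the closed ball of radius $1/\varphi(t)$ about $\yr(t)$. Then~\eqref{eq:load} holds along every trajectory. We work with this truncated system until the end of Step~5.

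Let a trajectory on $[0,t']$, a time $t''>t'$ and a constant input be given. To each continuous continuation $x$ of $\mathbf y$ to $[t',t'']$, assign the continuation obtained by solving the linear equation~\eqref{eq:err} with $G$ and $w$ evaluated at $x$. This map is continuous. By~\eqref{eq:load}, its range consists of uniformly bounded functions with a common Lipschitz constant. Schauder's fixed point theorem therefore continues the trajectory to $[0,t'']$.

\emph{Step 2:} Suppose that $V_k\le1$ and that $u(t_k)$ is held on $[t_k,t_k+s)$, where $0<s\le h_k$. We prove
\begin{equation}\label{eq:one}
 V(t_k+s,s)\le(1-\beta_k(s))V_k+Cs\big(1+D\ell(s)^{r-1}\big).
\end{equation}
The constants $L,L_1,K_*,\bar h,C_1,C_2$ below depend only on the data listed in assertion~2).

Regard $G$ and $w$ as given functions of time and write $e=p+z$. Here $p$ solves~\eqref{eq:err} without $w$ and has the same initial values at $t_k$ as $e$, while $z$ solves~\eqref{eq:err} without $Gu$ and has zero initial values.

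For $0\le i<r$ and $0\le\sigma\le s/\ell_k\le K_k^{-2}$, put
\[
 P_i(\sigma)=\big((1+\ell_k\partial)^ip\big)(t_k+\ell_k\sigma).
\]
Let $m(\sigma)=\max_i\|P_i(\sigma)\|$ and $A=m(0)=V_k/\varphi(t_k)$. Then $P_i'=P_{i+1}-P_i$ for $i<r-1$, and
\begin{align*}
 P_{r-1}'&=-K_kGP_{r-1}(0)+Q,\\
 Q&=\sum_{j=1}^{r-1}\Big(\tbinom{r-1}{j-1}I_n+\ell_k^{r-j}R_j\Big)\ell_k^jp^{(j)}.
\end{align*}
Since $\ell_k^jp^{(j)}=\sum_{i\le j}\binom ji(-1)^{j-i}P_i$ and $\ell_k\le\ell(H)$, there is $L\ge2$ with $\|Q\|\le Lm$. As $K_k\sigma\le1$, we get $m(\sigma)\le(1+b)A+L\int_0^\sigma m$. Gronwall's lemma gives $Lm\le L_1A$ with $L_1=L(1+b)\exp(L)$. Integrating the equations once more,
\begin{equation}\label{eq:crude}
 m(\sigma)\le\big(1+(K_kb+L_1)\sigma\big)A.
\end{equation}

Let $K_*=\max\{b^2/a,\,2(L_1+1)/a\}$, and assume first that $K_k\ge K_*$. The mean $\bar G$ of $G$ over $[t_k,t_k+\ell_k\sigma]$ satisfies the same bounds as $G$. For $\theta=K_k\sigma\le1/K_k\le a/b^2$ and $v\in\R^n$,
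\[
 \|v-\theta\bar Gv\|^2\le(1-2a\theta+b^2\theta^2)\|v\|^2\le(1-\tfrac{a\theta}2)^2\|v\|^2 .
\]
Since $P_{r-1}(\sigma)=(I_n-\theta\bar G)P_{r-1}(0)+\int_0^\sigma Q$, it follows that
\[
 \|P_{r-1}(\sigma)\|\le(1-\tfrac12aK_k\sigma+L_1\sigma)A\le(1-\sigma)A .
\]
This is the case $j=1$ of
\begin{equation}\label{eq:chain}
 \|P_{r-j}(\sigma)\|\le\Big(1-\frac{2\sigma^j}{(j+1)!}\Big)A,\qquad 1\le j\le r.
\end{equation}
To pass from $j$ to $j+1$, insert~\eqref{eq:chain} into
\[
 P_i(\sigma)=\exp(-\sigma)P_i(0)+\int_0^\sigma\exp(\xi-\sigma)P_{i+1}(\xi)\,d\xi
\]
and use $\int_0^\sigma\exp(\xi-\sigma)\xi^j\,d\xi\ge\sigma^{j+1}/(j+2)$. The latter holds because $\exp(\xi-\sigma)\ge1-(\sigma-\xi)\ge\xi/\sigma$ for $0<\xi\le\sigma\le1$. From~\eqref{eq:chain} we obtain $m(\sigma)\le(1-c\sigma^r)A$.

To treat the case $K_k<K_*$, fix $\bar h\in(0,H]$ with $K(\bar h)\ge K_*$. Then $\ell_k\ge h_k>\bar h$, so $\beta_k(s)\le s/\ell_k\le s/\bar h$, and we use~\eqref{eq:crude}. With $C_1=(K_*b+L_1+1)/\bar h$, both cases yield
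\begin{equation}\label{eq:p}
 |p|_{\ell_k}(t_k+s)\le(1-\beta_k(s)+C_1s)A .
\end{equation}

On $[t_k,t_k+s]$ we have $\varphi(t_k+s)\|w\|\le\exp(\mu H)D$. By Gronwall's lemma, $\varphi(t_k+s)\|z^{(r)}\|\le C_2D$ almost everywhere on this interval, for some $C_2$. Thus $\varphi(t_k+s)\|z^{(j)}(t_k+s)\|\le C_2Ds^{r-j}$ for $j<r$, and $s\le\ell(s)$ gives
\begin{equation}\label{eq:z}
 \varphi(t_k+s)\,|z|_{\ell(s)}(t_k+s)\le2^{r-1}C_2Ds\,\ell(s)^{r-1}.
\end{equation}
By~\eqref{eq:mono}, $|e|_{\ell(s)}\le|p|_{\ell_k}+|z|_{\ell(s)}$. Moreover, $\varphi(t_k+s)A\le\exp(\mu s)V_k\le V_k+\mu\exp(\mu H)s$. Hence~\eqref{eq:p} and~\eqref{eq:z} imply~\eqref{eq:one}.

\emph{Step 3:} We bound $s_k$ from below.

We have $K(s)^{2r-2}s^r=s\ell(s)^{r-1}\le s\ell(H)^{r-1}$ and $\gamma(s)/s\to\infty$, so $t_{\min}>0$. Assume $V_k\le1$ and $h_k\ge t_{\min}$. By~\eqref{eq:one}, every $s$ that satisfies~\eqref{eq:trig} also satisfies~\eqref{eq:tmin}. By continuity $s_k$ is therefore well defined, and $h_{k+1}\ge s_k\ge t_{\min}$.

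\emph{Step 4:} We show that $V(t_k+s,s)\le\varepsilon$ for $0<s\le s_k$.

We first claim that, for $0<s\le h\le H$,
\begin{equation}\label{eq:key}
 \gamma(s)-c\delta\Big(\frac{s}{\ell(h)}\Big)^r\le2r\int_s^h\frac{\gamma(\xi)\,d\xi}{\xi\ln(1/\gamma(\xi))}.
\end{equation}
We may assume that the left side is positive. Then $K(h)\le K(s)$ and (D2) give
\[
 (s/h)^r<K(h)^{2r}\gamma(s)/(c\delta)\le\sqrt{\gamma(s)},
\]
that is, $2r\ln(h/s)>\ln(1/\gamma(s))$. Since $\gamma/\ln(1/\gamma)$ is nondecreasing, the right side of~\eqref{eq:key} is at least $\gamma(s)$. This proves the claim.

Now fix $k$ and $s\in(0,s_k]$. Let $j\le k$ be the last index with $V_j\le\rho+\delta$; it exists by (D3). Put $\tilde s_i=s_i$ for $i<k$, $\tilde s_k=s$, and $W_i=V(t_i+\tilde s_i,\tilde s_i)$. The definition of $s_i$ and continuity imply
\[
 W_i\le V_i-\beta_i(\tilde s_i)(V_i-\rho)+\gamma(\tilde s_i).
\]
In particular, $W_j\le\rho+\delta+\gamma(H)$. For $j<i\le k$ we have $V_i>\rho+\delta$, so $h_i\notin\mathcal H_{i-1}$. Hence $h_i=\tilde s_{i-1}$ and $V_i=W_{i-1}$, and~\eqref{eq:key} yields
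\[
 W_i\le W_{i-1}+2r\int_{\tilde s_i}^{\tilde s_{i-1}}\frac{\gamma(\xi)\,d\xi}{\xi\ln(1/\gamma(\xi))}.
\]
These intervals of integration do not overlap. Summing over $i$ gives $W_k\le\varepsilon$. By~\eqref{eq:ctrl}, also
\[
 V_{k+1}\le\max\{\rho+\delta,V(t_{k+1},s_k)\}\le\varepsilon.
\]

\emph{Step 5:} We complete the proof.

Since $V_0\le\rho$ and $h_0=H$, Steps~1, 3 and~4 apply inductively. They produce a solution with $s_k\ge t_{\min}$ for all $k$, which is therefore global. Together with~\eqref{eq:mono}, they also show that every solution satisfies 1) and 2) on its domain.

The bound on $u$ follows from $V_k\le1$ and $K_k\ell_k^{-r}\le h_k^{-r}$. Moreover, $\|e^{(j)}(t_k)\|\le(2/t_{\min})^j\|1/\varphi\|_\infty$ for $j<r$. As $s_k\le H$, equation~\eqref{eq:err} shows that $\mathbf y$ is bounded and Lipschitz. A solution with $\omega<\infty$ thus has finitely many updates and a limit at $\omega$. After performing an update at $\omega$ if one is due, it can be continued by Steps~1 and~3. Hence maximal solutions are global.

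By 1), the projection from Step~1 is never active. Conversely, a solution of the original closed loop solves the truncated one until $\varphi\|e\|$ first equals $1$, which by 1) never happens. The two systems therefore have the same solutions.
\end{proof}

\begin{remark}\label{rem:SB}
The controller of~\cite{SB26} has parameters $\alpha,M>0$ and an auxiliary state $I$ bounded by $\tilde M=\max\{M/\alpha,\|I(0)\|\}$. It ensures $\|e\|<1/\varphi+\tilde M$, and Theorem~\ref{thm:main} applies to this funnel boundary as well. The order $D^{-3}$ in~\cite{SB26} cannot be improved by a finer analysis. Take $n=1$, $\varphi\equiv1$, $\yr\equiv0$, zero initial values and $f\equiv D\ge8M$. With $x=y+I$ and $\zeta=x/(1-x^2)$, their closed loop satisfies $\dot x=D-\alpha I-\zeta$ and $|\alpha I|\le M$, and it updates whenever $\zeta$ has changed by $M$. While $\zeta\le D/2$ we have $\dot x\ge D/4$. Thus $\zeta$ crosses $[D/4,D/2]$ with $\dot\zeta\ge\zeta^2\dot x\ge D^3/64$. This range has length at least $2M$, so some sampling interval is no longer than $64M/D^3$.
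\end{remark}

\begin{remark}
Suppose that $\T x$ is only known to be bounded in terms of all components of $x$, so that the nonlinearities may grow arbitrarily in the derivatives. One can then use a virtual output $\tilde y=(1+\lambda\partial)^{r-1}y$, as in~\cite{CK19,Den25}. A stable linear filter recovers $\mathbf y$ from $\tilde y$, so $\tilde y$ solves a first order system of the form~\eqref{eq:sys}. Choose a first order design with $\rho>\varphi(0)\|e(0)\|$, and then $\lambda>0$ so small that $\lambda\mu<1$, $\varphi(0)|e|_\lambda(0)\le\rho$ and $\varepsilon<(1-\lambda\mu)^{r-1}$. For $E_i=\varphi\|(1+\lambda\partial)^ie\|$, Theorem~\ref{thm:main} gives $E_{r-1}\le\varepsilon$. From $\lambda\dot E_i\le-(1-\lambda\mu)E_i+E_{i+1}$ we get $E_0\le\varepsilon(1-\lambda\mu)^{1-r}<1$. The inter-event time is then bounded below in terms of the load of the first order system; we do not claim that this bound is optimal for $r\ge2$.
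\end{remark}

\section{Attainable Inter-Event Times}

We now compare~\eqref{eq:ctrl} with all other hold controllers. The data $r$, $n$ and $\varphi$ are fixed.

\begin{definition}
A function $\tau:[D_*,\infty)\to(0,\infty)$, with $D_*>0$, is \emph{attainable} if there is a single hold controller with the following property. For all $R_i$, $a$, $b$ and $e(0),\dots,e^{(r-1)}(0)$ with $\varphi(0)\|e(0)\|<1$, there is $D_0\ge D_*$ such that, for every $D\ge D_0$ and every system and reference with these data and load at most $D$, the closed loop has a solution, and each maximal solution is global and satisfies
\[
 \varphi(t)\|e(t)\|<1,\qquad t_{k+1}-t_k\ge\tau(D)
\]
for all $t\ge0$ and all consecutive updates.
\end{definition}

\begin{thm}\label{thm:test}
Let $\tau:[D_*,\infty)\to(0,\infty)$ be continuous, and let $g(D)=D\tau(D)^r$ be nonincreasing and less than $1$. Then $\tau$ is attainable if, and only if,
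\begin{equation}\label{eq:test}
 \int_{D_*}^\infty\frac{g(D)}{\ln(1/g(D))}\,\frac{dD}{D}<\infty .
\end{equation}
If~\eqref{eq:test} holds, $\tau$ is attained by a controller of the form~\eqref{eq:ctrl}. If it fails, $\tau$ is not attainable even for the single known plant $y^{(r)}=u$ with $\mathbf y^0=0$.
\end{thm}

\begin{proof}
\emph{Step 1:} Assuming~\eqref{eq:test}, we construct $\gamma$ and $K$.

We may suppose $D_*\ge3$ and replace $g$ by $\max\{g,\ln^{-2}D\}$, since this enlarges $\tau$ and preserves the hypotheses and~\eqref{eq:test}. Then $D^{-2}\le\tau(D)^r\le D^{-1}$, the function $\tau$ is strictly decreasing, and~\eqref{eq:test} forces $g(D)\to0$. On a sufficiently short interval $(0,s^*]$ define
\[
 \gamma_0(s)=g(\tau^{-1}(s))=s^r\tau^{-1}(s),
\]
where $\tau^{-1}$ is the inverse function. Then $\gamma_0$ is continuous and nondecreasing, and
\[
 \ln^{-2}(s^{-r})\le\gamma_0(s)\le g(s^{-r/2}).
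\]
Hence $\gamma_0(s)\to0$ and $\gamma_0(s)/s\to\infty$ as $s\to0$. The substitution $D=s^{-r/2}$ shows that $\gamma_0(s)/(s\ln(1/\gamma_0(s)))$ is integrable on $(0,s^*]$.

A standard argument of de la Vall\'ee Poussin type now makes room for an unbounded factor. By dominated convergence, there are $\xi_j\in(0,16^{-j}]$, $j\ge1$, with
\[
 \int_0^{s^*}\frac{\min\{\gamma_0(s),\xi_j\}}{s\ln(1/\gamma_0(s))}\,ds\le2^{-j}.
\]
Define continuous functions $\gamma$ and $K$ by
\[
 \gamma=\sum_{j\ge1}\min\{\gamma_0,\xi_j\},\quad
 K^{2r}=\frac{\gamma}{\gamma_0}=\sum_{j\ge1}\min\Big\{1,\frac{\xi_j}{\gamma_0}\Big\}.
\]
Then $\gamma$ is nondecreasing, $K$ is nonincreasing, and $K(s)\to\infty$ as $s\to0$. The function $\ell(s)^r=\gamma(s)/\tau^{-1}(s)$ is nondecreasing and tends to $0$ as $s\to0$. From $\min\{1,x\}\le x^{1/4}$ we get $K^{2r}\le\gamma_0^{-1/4}$. Consequently,
\[
 K^{2r}\sqrt\gamma\le\gamma_0^{1/8},\qquad \ln(1/\gamma)\ge\tfrac34\ln(1/\gamma_0),
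\]
and the integral in (D2) converges. At time $0$ the controller selects $\rho,\delta$ with $\varphi(0)\|e(0)\|<\rho<\rho+\delta<1$, and then $H$ so small that $K\ge1$ and (D1)--(D3) hold. This selection uses only the initial values of the error.

\emph{Step 2:} We show that this controller attains $\tau$.

Let $C$ be the constant of Theorem~\ref{thm:main}. Choose $\bar s\in(0,H)$, independent of $D$, such that $C(s/\gamma(s)+K(s)^{-2})<1$ on $(0,\bar s]$. If $s\le\tau(D)\le\bar s$, then $Ds^r\le\gamma_0(s)$, and so
\[
 C\big(s+DK(s)^{2r-2}s^r\big)\le C\big(s+\gamma(s)K(s)^{-2}\big)<\gamma(s).
\]
Thus $t_{\min}\ge\tau(D)$ for all $D\ge\tau^{-1}(\bar s)$.

\emph{Step 3:} For the converse, we bound the input of any controller that attains $\tau$.

Consider $y^{(r)}=u$, with all initial values of $y$ and $\yr$ equal to zero, and let $D_0$ be the corresponding threshold. Then $e^{(r)}=u+w$ with $w=-\yr^{(r)}$. Put $\bar\varphi=\|\varphi\|_\infty$ and $\bar\psi=\|1/\varphi\|_\infty$.

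Any measurable $w$ on a bounded interval $[0,T)$ with $\|w\|\le D/\bar\varphi$ comes from a reference in $W^{r,\infty}$ with load at most $D$. To see this, let $P$ be the Taylor polynomial of $\yr$ at $T$ of degree $r-1$. Continue $\yr$ by $P(t)\chi((t-T)/S)$, where $\chi$ is smooth, equals $1$ near $0$ and vanishes on $[1,\infty)$. The $r$th derivative of the continuation is $O(1/S)$ as $S\to\infty$, so a large $S$ suffices. Such continuations are understood below.

Let $D\ge D_0$, let $t_k$ be an update time, and suppose that $\|w\|\le D/\bar\varphi$ on $[0,t_k)$. We claim that
\begin{equation}\label{eq:ubound}
 \|u(t_k)\|\le(2r)^r\bar\psi\,\tau(D)^{-r}.
\end{equation}
By causality, setting $w=0$ on $[t_k,t_k+\tau(D)]$ changes neither the update at $t_k$ nor its value. This value must be held for time $\tau(D)$. On that interval $e$ is a polynomial with $e^{(r)}=u(t_k)$ and $\|e\|\le\bar\psi$. Its $r$th difference with step $\tau(D)/r$ equals $(\tau(D)/r)^ru(t_k)$ and has norm at most $2^r\bar\psi$. This proves~\eqref{eq:ubound}.

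\emph{Step 4:} We drive the error outwards and deduce~\eqref{eq:test}.

Let $\kappa=2(2r)^r\bar\psi\bar\varphi\ge4$ and
\[
 D_{k+1}=\kappa\,\tau(D_k)^{-r}=\kappa D_k/g(D_k),\qquad k\ge0,
\]
so that $D_k$ increases to $\infty$. Fix a unit vector $\nu$ and put $x=\langle\nu,e\rangle$. Suppose that $w$ has been defined up to the update $t_k$, with $\|w\|\le D_k/\bar\varphi$ and $x^{(i)}(t_k)\ge0$ for $0\le i<r$. This holds for $k=0$.

Set $w=D_{k+1}\nu/\bar\varphi$ on $[t_k,t_k+T)$, with $T$ so large that $D_{k+1}T^r>2\,r!\,\bar\varphi\bar\psi$. By~\eqref{eq:ubound}, we have $x^{(r)}\ge D_{k+1}/(2\bar\varphi)$ there as long as $u(t_k)$ is held. The funnel constraint therefore forces a next update $t_{k+1}<t_k+T$. The load is at most $D_{k+1}$, so $t_{k+1}-t_k\ge\tau(D_{k+1})$. By Taylor's formula, $x^{(i)}(t_{k+1})\ge0$ for $i<r$ and
\[
 x(t_{k+1})\ge x(t_k)+\frac{g(D_{k+1})}{2\,r!\,\bar\varphi}.
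\]
Discard $w$ from $t_{k+1}$ on. By causality this has no effect on $[0,t_{k+1}]$, and the induction continues.

Each finite stage is realized by an admissible reference, so $x(t_k)<\bar\psi$ for all $k$. Hence $\sum_kg(D_k)<\infty$. Since $g/\ln(1/g)$ is nonincreasing, the part of the integral~\eqref{eq:test} over $[D_k,D_{k+1}]$ is at most
\[
 \frac{g(D_k)\ln(\kappa/g(D_k))}{\ln(1/g(D_k))}\le\Big(1+\frac{\ln\kappa}{\ln(1/g(D_0))}\Big)g(D_k).
\]
Summation over $k$ proves~\eqref{eq:test}.
\end{proof}

\begin{remark}
For the function~\eqref{eq:scale}, the integrand in~\eqref{eq:test} is asymptotic to $1/(D\ln D(\ln\ln D)^{1+\eta})$, which is integrable exactly when $\eta>0$. For $r=1$, the impossibility proof stays within the class of~\cite{SB26}. It uses that the future of the reference is unknown. If the reference is known in advance, the same proof applies with $\yr\equiv0$ and $w$ as a disturbance. It does not cover undisturbed plants with a reference known in advance.
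\end{remark}

\begin{remark}
The resulting input bound is of order $D/g(D)$, whereas the bound in~\cite{SB26} is of order $D$. Some excess is necessary near the threshold. If a controller attains $\tau$ with $\|u\|_\infty=O(D)$, then Step~4 works with a geometric sequence $D_k$ and gives $\int^\infty g(D)\,dD/D<\infty$. This fails for~\eqref{eq:scale} with $0<\eta\le1$.
\end{remark}

\section{First Order Systems}

For $r=1$ and $\Gamma\equiv I_n$ one may take $K\equiv1$. Then $V(t,s)=\varphi(t)\|e(t)\|$, $\beta_k(s)=s/h_k$, and the input is $u=-e(t_k)/h_k$. In this case all constants are explicit, and short intervals are rare.

\begin{thm}\label{thm:first}
Let $r=1$, $\Gamma\equiv I_n$ and $K\equiv1$, assume (D1)--(D3), and let the load be at most $D>0$. Put $\Lambda=(D+\mu)\exp(\mu H)$.
\begin{enumerate}
\item The conclusions of Theorem~\ref{thm:main} hold with~\eqref{eq:tmin} replaced by $\gamma(s)\le\Lambda s$.
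\item If $\Lambda H\le\rho$, every sampling interval has length $H$. Otherwise, the number of sampling intervals in $[0,\infty)$ that are shorter than $q\rho/\Lambda$ is at most
\[
 2\left\lceil\frac{\ln(\Lambda H/\rho)}{\ln(1/q)}\right\rceil .
\]
\item Let $\varphi$ be constant, so that $\Lambda=D$. Suppose that a hold controller, which may depend on $D$, ensures $\varphi\|y\|<1$ for $\dot y=d+u$, $y(0)=0$, and all disturbances with $\varphi\|d\|_\infty\le D$. Then, for one such $d$, all its sampling intervals are shorter than $1/D$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1:} We prove 1).

Here $e(t_k+s)=(1-s/h_k)e(t_k)+\int_{t_k}^{t_k+s}w$. If $V_k\le1$, this gives
\begin{align*}
 V(t_k+s,s)&\le\exp(\mu s)\big((1-s/h_k)V_k+Ds\big)\\
 &\le(1-s/h_k)V_k+\Lambda s .
\end{align*}
This estimate replaces~\eqref{eq:one}, which was the only place where $K\to\infty$ was needed. The trigger condition~\eqref{eq:trig} now implies
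\begin{equation}\label{eq:early}
 \rho s/h_k+\gamma(s)\le\Lambda s,
\end{equation}
and the rest of the proof of Theorem~\ref{thm:main} is unchanged.

\emph{Step 2:} We prove 2).

If the $k$th interval is interrupted, then $H_k\ge h_k>\rho/\Lambda$ by~\eqref{eq:early}. If it is complete, then $\beta_k(s_k)=1$ and (D2) give $V_{k+1}\le\rho+\gamma(H)\le\rho+\delta$, so $h_{k+1}=H_{k+1}=H_k$. This settles the case $\Lambda H\le\rho$. In the other case, it shows that $H_k>q\rho/\Lambda$ for all $k$.

Call an interval short if its length is less than $q\rho/\Lambda$. A short interrupted interval has $s_k<qH_k$, so $H_{k+1}=qH_k$. The $j$th such interval therefore requires $q^{j-1}H>\rho/\Lambda$, which means $j\le\lceil\ln(\Lambda H/\rho)/\ln(1/q)\rceil$. A short complete interval has $h_k<H_k$, so it directly follows an interrupted interval. That interval is also short, because $s_{k-1}\le h_k$. The asserted bound follows.

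\emph{Step 3:} We prove 3).

Given $d$ up to an update $t_k$, consider the two continuations $d=\pm D\nu/\varphi$ with a unit vector $\nu$. If neither caused a further update before $t_k+1/D$, the two outputs at that time would be $2/\varphi$ apart, contradicting the funnel constraint. Choose a continuation that causes such an update, and repeat.
\end{proof}

\begin{remark}
The product $q\rho$ can be chosen arbitrarily close to $1$, with $\delta$ and $H$ small. For a constant funnel and large $D$, all but $O(\ln D)$ intervals therefore reach any prescribed fraction less than one of the length $1/D$. By 3), this length cannot be exceeded even if $D$ is known.
\end{remark}

\section{Numerical Example}

We evaluate Theorem~\ref{thm:first} for the example of~\cite{SB26}. The values obtained are guaranteed bounds, not simulation results. The plant is the Lorenz system $\dot y=f(y)+u$ with
\[
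 f(y)=\begin{pmatrix}10(y_2-y_1)\\ y_1(28-y_3)-y_2\\ y_1y_2-\frac83y_3\end{pmatrix},\quad
 y(0)=\begin{pmatrix}2\\2\\27\end{pmatrix},
\]
and $\yr(t)=(3\sin0.5t,\,7\sin0.3t,\,25+4\sin0.7t)^\top$. The funnel boundary is $\psi(t)=1/\varphi(t)=14\exp(-t)+1$, so $\mu=14/15$.

Entrywise estimates give $\|f(\yr)\|+\|\dot y_{\mathrm{ref}}\|\le147$ and $\|f'(\yr)\|\le18.1$. The quadratic remainder $(0,-e_1e_3,e_1e_2)^\top$ has norm at most $\|e\|^2/2$. We may therefore take
\[
 D=\max_{1\le\psi\le15}\big(147/\psi+18.1+\psi/2\big)=165.6 .
\]
Choose $\rho=q=1/2$, $\delta=1/4$, $H=0.01$ and $\gamma(s)=\ln^{-2}(1/s)$. Then $\gamma(H)<0.048<\delta^2$ and the integral in (D2) is less than $0.072$. Thus (D1)--(D3) hold with $\varepsilon<0.95$, and $\Lambda<169$.

It follows that $t_{\min}\ge6\times10^{-5}$ and that at most four intervals are shorter than $1.4\times10^{-3}$. The guarantee reported in~\cite{SB26} is about $6.8\times10^{-13}$, for the weaker error bound $\psi+5$. With $\psi+5$ as our funnel boundary, the same calculation gives $\Lambda<47$, and every interval has length $0.01$. This comparison concerns guarantees only: the shortest interval observed in the simulation of~\cite{SB26} is about $0.027$.

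\section{Conclusion}

For the systems~\eqref{eq:sys} with measured error derivatives, we have given a model-free event-triggered funnel controller of any relative degree. We have also shown that the test~\eqref{eq:test} decides which inter-event times with nonincreasing $D\tau(D)^r<1$ a deterministic controller can guarantee for large unknown loads. For first order systems with identity input gain, only logarithmically many intervals suffer the logarithmic loss. The corresponding limits under measurement noise, unknown control direction or unmeasured derivatives are not addressed here.

\begin{thebibliography}{99}
\small

\bibitem{IRS02} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.

\bibitem{Survey} T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control -- a survey,'' \emph{Annu. Rev. Control}, vol.~60, 101024, 2025.

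\bibitem{BR14} C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, pp.~1217--1226, 2014.

\bibitem{LT13} D.~Liberzon and S.~Trenn, ``The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{Lanza24} L.~Lanza, D.~Dennst\"adt, K.~Worthmann, P.~Schmitz, G.~D. \c{S}en, S.~Trenn, and M.~Schaller, ``Sampled-data funnel control and its use for safe continual learning,'' \emph{Syst. Control Lett.}, vol.~192, 105892, 2024.

\bibitem{BGM26} T.~Berger, H.~Gernandt, and P.~Mitra, ``Euler time-discretization of funnel-controlled dynamics,'' arXiv:2610.27185, 2026.

\bibitem{CS18} Y.~Cao and Y.~Song, ``Event-triggered adaptive prescribed performance control for a class of uncertain nonlinear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp.~1246--1251.

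\bibitem{ZY21} J.-X. Zhang and G.-H. Yang, ``Event-triggered prescribed performance control for a class of unknown nonlinear systems,'' \emph{IEEE Trans. Syst., Man, Cybern.: Syst.}, vol.~51, 2021.

\bibitem{BH14} D.~P. Borgers and W.~P. M.~H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{SB26} J.~Schaa and T.~Berger, ``Event-triggered funnel control for output reference tracking of unknown nonlinear systems,'' arXiv:2610.22153, 2026.

\bibitem{IT99} A.~Ilchmann and S.~Townley, ``Adaptive sampling control of high-gain stabilizable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.

\bibitem{WL11} X.~Wang and M.~D. Lemmon, ``On event design in event-triggered feedback systems,'' \emph{Automatica}, vol.~47, 2011.

\bibitem{OC24} P.~Ong and J.~Cort\'es, ``Performance-barrier-based event-triggered control with applications to network systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.

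\bibitem{CK19} D.~Chowdhury and H.~K. Khalil, ``Funnel control for nonlinear systems with arbitrary relative degree using high-gain observers,'' \emph{Automatica}, vol.~105, 2019.

\bibitem{Den25} D.~Dennst\"adt, ``A low-complexity funnel control approach for non-linear systems of higher-order,'' arXiv:2503.11370, 2025.

\bibitem{SBfilter} J.~Schaa and T.~Berger, ``Funnel control with input filter for nonlinear systems of higher relative degree,'' arXiv:2605.19777, 2026.

\end{thebibliography}

\end{document}
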